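# A Classification of Continuous, Stake-Independent Utility Theories for Compound Lotteries

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper we classify utility theories built on standard lotteries without fixing the uncertainty calculus in advance. The calculus need only be closed under compounding. Preference is assumed to be complete, transitive, monotone under substitution and stake-independent, and to be solvable and continuous on a closed, possibly finite, set of real utility levels. We prove that the utility scale then consists of ordinal levels and of segments of just three kinds: optimistic, pessimistic and linear. Every lottery is evaluated by a Sugeno integral unless that integral falls inside a segment. In that case it is evaluated by an envelope of possibilistic utilities or by a min-max of expected utilities. We determine exactly which arrangements of segments occur. With two symmetry axioms added, on a finite scale, we derive both t-norm based possibility theory and the binary utility of Giang and Shenoy.

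## 1 Introduction

The question studied in this paper is which utility theories, over which uncertainty calculi, can be obtained by the method of standard lotteries.

Von Neumann and Morgenstern [19] measure the value of a prospect by an equivalent lottery on the best and the worst prize. Giang and Shenoy [11] showed that the same method works for possibility theory, where it joins the pessimistic and optimistic utilities of Dubois *et al.* [5] in one binary scale. They suggested that such a scale may be the proper counterpart of non-probabilistic uncertainty in general. To judge this suggestion one has to know what the alternatives are. A representation theorem that starts from a given rule for combining degrees of belief cannot tell us.

We start without such a rule. We assume that compound lotteries can be reduced, and that preference is a total pre-order that is monotone under substitution, stake-independent, solvable and continuous. Under these assumptions we obtain a complete list of utility scales (Theorem 1) and of decision criteria (Theorem 2). Weighted averages and max-product formulas are consequences of the axioms. The main step concerns two operations on the scale, which describe having to win both of two bets and having to win one of them. Wherever neither operation is idempotent, they must be the product and the probabilistic sum.

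The paper proceeds as follows. Section 2 reviews earlier work, and Section 3 presents the axioms. We classify the utility scales in Section 4 and prove the representation theorem in Section 5. Section 6 compares the resulting theories, singles out binary utility and gives an example. Section 7 concludes.

## 2 Earlier Utility Theories

### 2.1 Possibilistic Utilities

Let $V$ be a finite uncertainty scale. The binary scale $U_V$ of [11] consists of the pairs $\langle\lambda,\mu\rangle\in V^2$ with $\max(\lambda,\mu)=1$. A pair is better if $\lambda$ is larger and $\mu$ is smaller. If prizes have utilities $u(x)\in U_V$, a possibility distribution $\theta$ has utility

$$QU(\theta)=\max_x\min(\theta(x),u(x)),\tag{1}$$

computed componentwise. The lower and upper halves of $U_V$ give the optimistic and pessimistic utilities. Replacing min by product gives the theory for Spohn's calculus [10]. Weng [20] derives (1) from axioms that include monotone substitution and solvability. Sugeno integrals are a wider ordinal class, axiomatized in [8, 13].

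### 2.2 General Frameworks

Generalized expected utility [4] can represent every preference, so it does not limit the alternatives. Algebraic expected utility [21] extends (1) to decomposable measures with values in a given semiring. The closest classification is due to Dubois, Pap and Prade [7]; see also [6]. They assume that belief decomposes by a continuous t-conorm and compounds by a continuous t-norm, and they find probability, possibility and a hybrid of the two. Westerbaan *et al.* [22] classify complete algebras of abstract probabilities, but their cancellative addition excludes possibility theory.

Among cardinal theories, invariant biseparable preferences [9] are min-max expected utilities [3]. There, probabilistic mixtures are given. Marley and Luce [14] derive binary rank-dependent utility from conditions on compound gambles, assuming strict monotonicity. Our Lemma 4 is a result of that kind.

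We assume neither decomposability, nor probabilistic mixtures, nor strict monotonicity. The main theorems also do not assume that the stages of a lottery can be interchanged.

## 3 Axioms for an Arbitrary Calculus

An *uncertainty calculus* provides a set $L(S)$ of *lotteries* for each nonempty finite set $S$, including a sure lottery $s$ for each $s\in S$. For $\pi\in L(S)$ and $f:S\to L(S')$, it provides a reduced compound lottery $\pi[f]\in L(S')$. We require only

$$s[f]=f(s),\quad \pi[s\mapsto s]=\pi,\quad \pi[s\mapsto\rho]=\rho,\quad \pi[f][g]=\pi[s\mapsto f(s)[g]].\tag{2}$$

Probability, possibility, Spohn's calculus and closed convex sets of probabilities are examples.

A *bet* $\sigma$ is a lottery on $\{\text{win},\text{lose}\}$. We write $\sigma[\rho,\rho']$ for the compound lottery that gives $\rho$ on a win and $\rho'$ on a loss. Let $X$ be a finite set of prizes with anchors $\overline x$ and $\underline x$. The *standard lotteries* are those of the form $\sigma[\overline x,\underline x]$. Consider the following axioms for a relation $\succeq$ on $L(X)$.

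$C1$ (Total pre-order) $\succeq$ is complete and transitive, $\overline x\succ\underline x$, and $\overline x\succeq x\succeq\underline x$ for all $x\in X$.

$C2$ (Stake independence) If $\sigma[\overline x,\underline x]\sim\sigma'[\overline x,\underline x]$ and $\rho\succeq\rho'$, then $\sigma[\rho,\rho']\sim\sigma'[\rho,\rho']$.

$C3$ (Monotone substitution) If $f(s)\succeq g(s)$ for all $s$, then $\pi[f]\succeq\pi[g]$.

$C4$ (Solvability) (a) If $\rho\succeq\pi\succeq\rho'$, then $\pi\sim\sigma[\rho,\rho']$ for some $\sigma$. (b) For all $\sigma$ and $\pi$ there is $\rho$ with $\pi\sim\sigma[\rho,\underline x]$ or $\pi\sim\sigma[\overline x,\rho]$.

Axiom $C2$ is a form of Savage's P4 [18]. It holds whenever distinct bets give inequivalent standard lotteries, as they do under axiom $B2$ of [11]. Axioms $C3$ and $C4$(a) follow [20].

Let $U$ be the chain of indifference classes, and let $u(\pi)$ be the class of $\pi$. By $C1$, $C3$ and (2), $U$ has top $1=u(\overline x)$ and bottom $0=u(\underline x)$. By $C3$, each $\pi\in L(S)$ defines a nondecreasing map $I_\pi:U^S\to U$ through $I_\pi(u\circ f)=u(\pi[f])$. From (2) we get

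$$I_\pi(a,\dots,a)=a,\qquad I_{\pi[f]}(v)=I_\pi\big(s\mapsto I_{f(s)}(v)\big).\tag{3}$$

By $C4$(a), each $t\in U$ has a bet $\sigma_t$ with $I_{\sigma_t}(1,0)=t$. For $a\ge b$ put $F(t;a,b)=I_{\sigma_t}(a,b)$. By $C2$, every bet satisfies

$$I_\sigma(a,b)=F(I_\sigma(1,0);a,b)\qquad(a\ge b).\tag{4}$$

Define $t\otimes a=F(t;a,0)$ and $t\oplus b=F(t;1,b)$. Our last axiom is the following.

$C5$ (Continuity) $U$ is order-isomorphic to a closed subset of the unit interval containing 0 and 1, and $\otimes,\oplus$ are continuous in each argument.

Intervals of utility levels are always taken in $U$. Call a map $I:U^S\to U$ *invariant* if it is nondecreasing and

$$I\big(s\mapsto F(v(s);a,b)\big)=F(I(v);a,b)\quad\text{for all } v\in U^S,\ a\ge b.\tag{5}$$

**Lemma 1** *Under $C1$ through $C4$, every $I_\pi$ is invariant, and*

- *(F1) $F(t;1,0)=t$, $F(1;a,b)=a$ and $F(0;a,b)=b$;*
- *(F2) $F$ is nondecreasing in each argument;*
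- *(F3) $F(F(t;r,s);a,b)=F(t;F(r;a,b),F(s;a,b))$ for $r\ge s$ and $a\ge b$;*
- *(F4) as $t$ ranges over $U$, both $t\otimes a$ and $a\otimes t$ range over $[0,a]$, and both $t\oplus a$ and $a\oplus t$ range over $[a,1]$.*

**Proof:** By (3), the bet $\sigma=\pi[s\mapsto\sigma_{v(s)}]$ has $I_\sigma(1,0)=I_\pi(v)$. Computing $I_\sigma(a,b)$ by (3) and by (4) gives (5). The sure bets give (F1), and $C4$ gives (F4).

Monotonicity in $a$ and $b$ comes from $C3$. If $s\le r$, then $s=I_\sigma(r,0)$ for some bet $\sigma$. By (5),

$$F(s;a,b)=I_\sigma(F(r;a,b),b)\le F(r;a,b).$$

This proves (F2). Now (F3) is (5) applied to $I_{\sigma_t}$ at $(r,s)$. ∎

By (F2) and (F4), $C5$ is automatic when $U$ is finite or is order-isomorphic to a real interval.

A *utility scale* is a closed subset $U$ of the unit interval, containing 0 and 1, with a function $F$ that satisfies (F1)–(F4) and has separately continuous $\otimes$ and $\oplus$. Reversing the order and exchanging $a$ with $b$ gives another utility scale, in which $\otimes$ and $\oplus$ change places. We refer to this as duality. By (F3), both operations are associative, and

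$$(t\oplus s)\otimes a=F(t;a,s\otimes a),\qquad (t\otimes r)\oplus b=F(t;r\oplus b,b).\tag{6}$$

## 4 Optimistic, Pessimistic and Linear Segments

The *inner points* of an interval $K=[p,q]$ are its points other than $p$ and $q$. We write $t_K=\operatorname{med}(p,t,q)$ for the projection of $t$ on $K$, where med is the median.

A *possibility range* $W$ is one of the following: a real interval $[l,1]$ with $0\le l<1$; a set $\{1,\frac12,\dots,2^{-n}\}$ with $n\ge2$; or the set $\{1,\frac12,\frac14,\dots\}\cup\{0\}$. In each case $l$ denotes $\min W$.

A *segment* is an interval $K$ of $U$ with an operation $F_K$ that has one of three forms in a suitable coordinate:

$$\begin{array}{lll}
\text{linear:} & K\text{ mapped increasingly onto the real interval }[0,1], & F_K=ta+(1-t)b;\\
\text{optimistic:} & K\text{ mapped increasingly onto some }W, & F_K=\max(b,ta);\\
\text{pessimistic:} & K\text{ mapped decreasingly onto some }W, & F_K=\max(a,tb).
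\end{array}\tag{7}$$

The coordinate is a bijection. It may be read as a probability of winning, a possibility of winning, or a possibility of losing, respectively.

A *segmentation* of $U$ is a family of segments, possibly empty or infinite, such that

- no two segments have a common inner point;
- two segments share at most one point, unless the lower one is optimistic and the upper one is pessimistic.

In the exceptional case the two segments may share a pair of adjacent points. A segmentation defines a function $F$ as follows. With $m=\operatorname{med}(b,t,a)$,

$$F(t;a,b)=\begin{cases}F_K(t_K;a_K,b_K)&\text{if $m$ is an inner point of a segment $K$,}\\ m&\text{otherwise.}\end{cases}\tag{8}$$

We will show that every utility scale has this form. In Lemmas 2–4, $(U,F)$ is an arbitrary utility scale.

Lemma 2 is the familiar ordinal sum decomposition of one operation; see [16] for intervals and [15] for finite chains. We use the following classical theorem [16, 12]. Suppose a continuous, nondecreasing, associative operation on a compact real interval has the top as its unit and has no idempotent inner point. Then it is order-isomorphic to $\max(l,xy)$ on a real interval $[l,1]$ with $0\le l<1$.

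**Lemma 2** *The $\otimes$-idempotents form a closed set, and for each of them, $e$,*

$$x\le e\le y\ \Longrightarrow\ x\otimes y=y\otimes x=x.\tag{9}$$

*Call $[p,q]$ a $\otimes$-block if it has inner points and its only $\otimes$-idempotents are $p$ and $q$. Every $\otimes$-block is order-isomorphic to a possibility range with the operation $\max(l,xy)$.*

**Proof:** By (F4), $x=w\otimes e$ for some $w$. Hence $x=x\otimes e\le x\otimes y\le x$. The other order is symmetric. If idempotents $e_i$ increase to $e$, then $e\otimes e\ge e_i$ for all $i$. If they decrease to $e$, then $e\otimes e_i=e$ by (9), and we pass to the limit. In both cases $e$ is idempotent.

Let $x$ be an inner point of a block $K=[p,q]$. Its powers $x^n$ under $\otimes$ decrease to some $y\ge p$. Continuity gives $y\otimes x=y$, hence $y\otimes x^n=y$, hence $y\otimes y=y$. Thus $x^n\to p$.

If $K$ is a real interval, the classical theorem applies, because a monotone, separately continuous operation is continuous. Otherwise $K$ has two adjacent points $x<y$. If $q$ were a limit of inner points, continuity would give $g\otimes y=y$ for some inner $g$. Then $y\le g^n\to p$, which is impossible.

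So $q$ has an immediate predecessor $g$. For $w\in K$, the value $t\otimes w$ is at most $g\otimes w$ if $t\le g$, and equals $w$ if $t\ge q$. By (F4), no point lies strictly between $g\otimes w$ and $w$. Therefore $K$ consists of $q,g,g^2,\dots$ and $p$, and the powers are distinct until they reach $p$. Send $g^n$ to $2^{-n}$ up to that point, and send $p$ to 0 if it is never reached. ∎

Every point that is not $\otimes$-idempotent is thus an inner point of a unique $\otimes$-block. The dual statements hold for $\oplus$. The next two lemmas show how the two operations constrain each other.

**Lemma 3** *Suppose an inner point $x$ of a $\otimes$-block $K=[p,q]$ is $\oplus$-idempotent. Then all points of $[p,q)$ are $\oplus$-idempotent, and $F$ makes $K$ an optimistic segment.*

**Proof:** Suppose $b=y\otimes a\le x\le a$. The dual of (9) gives $a\oplus b=a$. So (6) yields $(t\oplus y)\otimes a=F(t;a,b)=(t\otimes a)\oplus b$. At $t=y$ this reads

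$$(y\oplus y)\otimes a=b\oplus b.\tag{10}$$

First take $y=x$, and let $a$ range over $[x,q]$. Then $b$ ranges over $[x^2,x]$, and (10) says $b=b\oplus b$. Repeat the argument with $x^2,x^4,\dots$ as long as these are inner points. They tend to $p$, and the $\oplus$-idempotents form a closed set. So every point of $[p,x]$ is $\oplus$-idempotent.

Next let $x<y<q$, and choose $a$ with $y\otimes a=x$. Then $x\le a<q$, and (10) gives $(y\oplus y)\otimes a=x$. Since $x>p$, Lemma 2 shows that $t\otimes a>x$ for all $t>y$. Hence $y\oplus y=y$.

Finally, for $b<a$ in $K$, choose $s\in[p,q)$ with $s\otimes a=b$. By (6),

$$F(t;a,b)=\max(t,s)\otimes a=\max(b,t\otimes a).$$

The last expression is also correct for $b=a$. In the coordinate of Lemma 2 it is the optimistic form. ∎

**Lemma 4** *If $K=[p,q]$ is both a $\otimes$-block and a $\oplus$-block, then $F$ makes $K$ a linear segment.*

**Proof:** Suppose $s\otimes a=p$, where $s,a\in K$ and $s>p$. For $t\in K$, (6) gives

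$$(t\oplus s)\otimes a=F(t;a,p)=(t\oplus p)\otimes a=t\otimes a.$$

So $(s\oplus\dots\oplus s)\otimes a=p$. These sums tend to $q$, which forces $a=p$. Therefore $l=0$ in Lemma 2, and $p$ is a limit of inner points. The dual holds for $\oplus$ and $q$. This excludes the discrete ranges, so both operations have the range $W=[0,1]$.

Choose an increasing coordinate in which $K=[0,\infty]$ and $\oplus$ is addition. On $K$ the operation $\otimes$ is commutative, and $0<x\otimes a<\min(x,a)$ for inner $x,a$. Compute $F(y;a,x\otimes a)$ by both formulas in (6). For finite $x,y,a$ we obtain

$$(x+y)\otimes a=x\otimes a+y\otimes(a-x\otimes a).\tag{11}$$

The last term is nonincreasing in $x$. So the continuous function $x\mapsto x\otimes a$ has nonincreasing increments and is concave. Consequently

$$h(a)=\lim_{y\downarrow0}\frac{y\otimes a}{y}$$

exists and lies in $(0,1]$ for $a>0$. Also $h(0)=0$ and $h(\infty)=1$. Associativity gives $h(a\otimes a')=h(a)h(a')$.

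Divide (11) by $a$ and let $a\downarrow0$. Using commutativity, we get

$$h(x+y)=h(x)+h(y)(1-h(x)).$$

Thus $1-h$ solves Cauchy's exponential equation on $(0,\infty)$ and has values in $[0,1)$. Either $h\equiv1$ there, or $h(x)=1-e^{-cx}$ with $c>0$. In the first case, (11) shows that the concave function $x\mapsto x\otimes a$ has right derivative 1 everywhere, for any inner $a$. This is impossible, since it is bounded by $a$.

So $h$ is an increasing bijection onto the unit interval. It turns $t\otimes a$ into $ta$ and $t\oplus s$ into $t+s-ts$. In this coordinate, with $b=sa$, (6) gives $F(t;a,b)=(t+s-ts)a=ta+(1-t)b$. ∎

For the converse we need to put segments together. Given a segmentation, call an interval $O$ *ordinal* if it has at least two points and shares at most one point with each segment. If $x<y$, then $[x,y]$ is ordinal or shares two points with a segment. Hence an equality or inequality between levels holds as soon as it holds after projection on every segment and every ordinal interval.

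**Lemma 5** *Fix a segmentation and $m\in U$. For each segment $K$, let $y^K\in K$ satisfy*

- *$y^K=m_K$ if $m_K$ is an end of $K$;*
- *$y^K\le m_K$ if $K$ is optimistic, and $y^K\ge m_K$ if $K$ is pessimistic.*

*Put $y=y^K$ if $m$ is an inner point of $K$, and $y=m$ if there is no such $K$. Then $y_K=y^K$ for every segment $K$, and $y_O=m_O$ for every ordinal interval $O$.*

**Proof:** Either $y=m$, or both lie in one segment. Projection on $O$ is constant on each segment, so $y_O=m_O$.

For $K=[p,q]$, the claim is immediate if $m$ is an inner point of $K$. By duality it remains to show that $m\ge q$ implies $y\ge q$. We may assume that $m$ is an inner point of a segment $K'$, which then lies above $K$. If $K'$ is pessimistic, then $y\ge m$. Otherwise $K'$ shares at most one point with $K$, so $y\in K'\subseteq[q,1]$. ∎

We can now classify the scales.

**Theorem 1** *Let $U$ be a closed subset of the unit interval containing 0 and 1. Then $(U,F)$ is a utility scale iff $F$ is given by (8) for some segmentation of $U$. The segmentation is unique.*

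**Proof:**

($\Rightarrow$) Take as segments all $\otimes$-blocks and all $\oplus$-blocks, with the restrictions of $F$.

Suppose a $\otimes$-block and a $\oplus$-block have a common inner point. By Lemma 3 and its dual, no inner point of either block is idempotent for either operation. So they have the same inner points and are equal. By Lemma 4 this block is linear. Every other $\otimes$-block is optimistic by Lemma 3, and every other $\oplus$-block is pessimistic. In particular, distinct segments have no common inner point.

Suppose $[p,q]$ and a higher segment $[p',q']$ share two points. Then $q$ is an inner point of the higher one, and $p'$ is an inner point of the lower one. The top of a linear or pessimistic segment is idempotent for both operations, by the dual of Lemma 3 in the latter case. So the lower segment is optimistic. Dually, the higher one is pessimistic. We have a segmentation.

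In every segment $K=[p,q]$, the point $p$ is $\oplus$-idempotent and $q$ is $\otimes$-idempotent. By (6),

$$F(t;q,p)=(t\oplus p)\otimes q=t_K.\tag{12}$$

For $a\ge b$ in $K$, we have $a\ge F(q;a,b)\ge q\otimes a=a$. Dually, $F(p;a,b)=b$. Applying (F3) twice, we obtain for arbitrary arguments

$$F(t;a,b)_K=F(t;a_K,b_K)=F(t_K;a_K,b_K).$$

Now let $m=\operatorname{med}(b,t,a)=\max(b,\min(t,a))$. Then $F(t;a,b)\ge\max(b,t\otimes a)\ge m\otimes m$. Dually, $F(t;a,b)\le m\oplus m$. If $m$ is not an inner point of a segment, both bounds equal $m$. If it is an inner point of $K$, both bounds lie in $K$. This proves (8).

($\Leftarrow$) Each formula in (7), and the median, satisfies (F1)–(F3) on its own interval by direct substitution. For instance, in the optimistic case both sides of (F3) equal $\max(b,sa,tra)$.

Lemma 5 applies to $m=\operatorname{med}(b,t,a)$ and $y^K=F_K(t_K;a_K,b_K)$. So $F$ projects to $F_K$ on each segment and to the median on each ordinal interval. Hence $F$ satisfies (F1)–(F3).

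By (8), $\otimes$ is commutative. Moreover $t\otimes a=\min(t,a)$, unless $a$ is an inner point of an optimistic or linear segment $K$. In that case $t\otimes a$ equals $t$ below $K$, equals $\max(l,ta)$ in the coordinate on $K$ (with $l=0$ if $K$ is linear), and equals $a$ above $K$. This map of $t$ is continuous and onto $[0,a]$. The dual holds for $\oplus$.

The same description shows that the segments are exactly the blocks of the two operations. This gives uniqueness. ∎

## 5 Unified Utility for Arbitrary Lotteries

We now pass from bets to all lotteries. A *capacity* is a nondecreasing map $\nu:2^S\to U$ with $\nu(\emptyset)=0$ and $\nu(S)=1$. Its Sugeno integral is

$$J_\nu(v)=\max_{A\ne\emptyset}\min\Big(\nu(A),\min_{s\in A}v(s)\Big).$$

A *local integral* on a segment $K$ is a map $I_K:K^S\to K$ with the following form in the coordinate of $K$:

$$I_K(v)=\inf_{C\in\mathcal C}\ \sup_{P\in C}\ \sum_sP(s)v(s)\qquad\text{($K$ linear)},\tag{13}$$

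$$I_K(v)=\inf_{\theta\in\Theta}\ \max_s\ \theta(s)v(s)\qquad\text{($K$ optimistic or pessimistic)}.\tag{14}$$

Here $\mathcal C$ is a nonempty family of nonempty sets of probability distributions. The set $\Theta\subseteq W^S$ is nonempty and consists of possibility distributions, that is, $\max_s\theta(s)=1$. The coordinate of a pessimistic segment is decreasing. So (14) is a lower envelope of optimistic utilities in one case and an upper envelope of pessimistic utilities in the other.

Let $1_A$ be the indicator of $A$. Take a capacity $\nu$ and, for each segment, a local integral such that $I_K((1_A)_K)=\nu(A)_K$ for all $A$. Their *unified integral* is

$$I(v)=\begin{cases}I_K(v_K)&\text{if $J_\nu(v)$ is an inner point of a segment $K$,}\\ J_\nu(v)&\text{otherwise.}\end{cases}\tag{15}$$

We need three lemmas. When $\otimes=\min$ and $\oplus=\max$, the first is a known characterization of Sugeno integrals [13].

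**Lemma 6** *Let $I$ be invariant on a utility scale, let $\nu(A)=I(1_A)$, and let $m=J_\nu(v)$. Then $m\otimes m\le I(v)\le m\oplus m$.*

**Proof:** By (5) with $a=b$, the map $I$ fixes constants, so $\nu$ is a capacity. Let $A=\{v\ge m\}$ and $B=\{v>m\}$. The definition of $J_\nu$ gives $\nu(A)\ge m\ge\nu(B)$. Pointwise, $F(1_A;m,0)\le v\le F(1_B;1,m)$. By (5), $\nu(A)\otimes m\le I(v)\le\nu(B)\oplus m$. ∎

The second lemma uses the following result [1, Corollary 4.3]; see also [3]. A nondecreasing map $I:\mathbb R^S\to\mathbb R$ with $I(\alpha v+\beta)=\alpha I(v)+\beta$ for all $\alpha\ge0$ and all real $\beta$ has the form (13). The argument for (14) adapts one of Rubinov and Singer [17] to bounded ranges.

**Lemma 7** *A map $I:K^S\to K$ is invariant with respect to $F_K$ iff it is a local integral.*

**Proof:** The expressions $\sum_sP(s)v(s)$ and $Q_\theta(v)=\max_s\theta(s)v(s)$ are invariant on the corresponding segments. Infima and suprema preserve invariance, since $F_K$ is continuous and nondecreasing in $t$.

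Conversely, let $I$ be invariant. If $K$ is linear, extend $I$ to $\mathbb R^S$ by $I(\alpha v+\beta)=\alpha I(v)+\beta$ for $\alpha>0$. To compare two expressions for one vector, compose both affine maps with a common increasing affine map that brings their images of the unit interval inside it. Then (5) shows that the two values agree. The extension is nondecreasing, and the cited result gives (13).

Otherwise, in the coordinate $W$, the map $I$ is nondecreasing and

$$I(\max(b,av))=\max(b,aI(v))\qquad(b\le a\text{ in }W).$$

It suffices to find, for each $w\in W^S$, a possibility distribution $\theta\in W^S$ with $Q_\theta\ge I$ and $Q_\theta(w)\le I(w)$. Let $c=I(w)$. Put $\theta(s)=1$ if $w(s)\le c$, and $\theta(s)=c/w(s)$ otherwise. Then $\theta\in W^S$ and $Q_\theta(w)\le c$. Since $\min w\le c$, we have $\max\theta=1$. Fix $v$, and put $d=Q_\theta(v)\in W$.

Suppose $c>0$, and put $w'=\max(c,w)$. Then $I(w')=c$ and $v\le(d/c)w'$. If $d\le c$, invariance with $a=d/c$ and $b=l$ gives $I(v)\le d$. If $d>c$, then $\max(l,(c/d)v)\le w'$. So $(c/d)I(v)\le c$, and again $I(v)\le d$.

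Suppose $c=0$, and let $A=\{w>0\}$. Some positive $a\in W$ has $a1_A\le w$, so $I(1_A)=0$. Since $v\le\max(d,1_A)$, we get $I(v)\le d$. ∎

**Lemma 8** *On any utility scale, the invariant maps are exactly the unified integrals.*

**Proof:** Let $I$ be invariant, and put $\nu(A)=I(1_A)$. By (12), $I(v)_K=I(v_K)$ for each segment $K$. By Lemma 7, the restriction of $I$ to $K^S$ is a local integral, and it is compatible with $\nu$. Lemma 6 shows that $I(v)\in K$ if $J_\nu(v)$ is an inner point of $K$, and that $I(v)=J_\nu(v)$ if there is no such $K$. This is (15).

Conversely, let $I$ be given by (15). Projections commute with max and min, so $J_\nu(v)_K=J_{\nu_K}(v_K)$, where $\nu_K(A)=\nu(A)_K$. Apply Lemma 6 to $I_K$ on the scale $(K,F_K)$. It shows that $m=J_\nu(v)$ and $y^K=I_K(v_K)$ satisfy the hypotheses of Lemma 5. Hence $I$ projects to $I_K$ on each segment and to a Sugeno integral on each ordinal interval. The former is invariant by Lemma 7. The latter is nondecreasing and commutes with $t\mapsto\operatorname{med}(b,t,a)$ by distributivity. Monotonicity and (5) therefore hold after every projection, so they hold in $U$. ∎

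This leads to the representation theorem.

**Theorem 2** *Let $L$ be a calculus satisfying (2). A relation $\succeq$ on $L(X)$ satisfies $C1$ through $C5$ iff there are a closed subset $U$ of the unit interval, a segmentation of $U$, and a function $u:L(X)\to U$ such that*

*(i) $u$ represents $\succeq$, $u(\overline x)=1$, $u(\underline x)=0$, and every level of $U$ is the utility of a standard lottery;*

*(ii) every $\pi\in L(S)$ has a unified integral $I_\pi$ with $u(\pi[f])=I_\pi(u\circ f)$ for all $f:S\to L(X)$.*

*Moreover, every segmentation arises from some calculus in which all of its unified integrals occur.*

**Proof:**

($\Rightarrow$) Combine Lemma 1, Theorem 1 and Lemma 8.

($\Leftarrow$) Define $F$ by (8). By Theorem 1 and Lemma 8, $(U,F)$ is a utility scale and each $I_\pi$ is invariant. Axioms $C1$ and $C3$ follow. Equation (5) at $v=(1,0)$ gives (4), hence $C2$. By (6) and (F4), $t\mapsto F(t;a,b)$ is onto $[b,a]$, which gives $C4$(a). Finally, (F4) and separate continuity give $C4$(b) and $C5$.

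For the last assertion, let $L(S)$ be the set of all invariant maps $U^S\to U$. Take the coordinate maps as sure lotteries and composition as compounding. Then (2) holds. Fix $v_0\in U^X$ with values 1 and 0 at the anchors, and put $u(\pi)=\pi(v_0)$. Condition (ii) holds with $I_\pi=\pi$. By (F2) and (F3), the map $(a,b)\mapsto F(t;\max(a,b),\min(a,b))$ is invariant. It is a bet whose standard lottery has utility $t$, so (i) holds. ∎

## 6 Probabilistic, Possibilistic or Other Utilities

Let us locate the known theories. Expected utility and lower expected utility have one linear segment. The min-based utility (1) has no segments. It is the Sugeno integral for $\nu(A)=\langle\Pi(A),\Pi(A^c)\rangle$, where $\Pi$ is the possibility measure. The hybrids of [7] have one linear segment above a possibilistic part.

Spohnian binary utility [10] has an optimistic and a pessimistic segment, which meet at $\langle1,1\rangle$. Rankings with a unique most plausible state are also closed under compounding. Restricting to them removes $\langle1,1\rangle$ and produces the exceptional overlap of two segments.

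Qualitative criteria are often criticized for the *drowning effect*: a bet can be worth exactly as much as one of its two unequal prizes. Under our axioms, avoiding this for a single bet already forces probabilities to appear.

**Corollary 1** *Assume $C1$ through $C5$. Suppose one bet $\sigma$ satisfies $\rho\succ\sigma[\rho,\rho']\succ\rho'$ whenever $\rho\succ\rho'$. Then $U$ is a single linear segment, and every lottery is evaluated by (13).*

**Proof:** For $t=I_\sigma(1,0)$ we have $t\otimes t<t<t\oplus t$. So $t$ is an inner point of a linear segment $[p,q]$. Since $F(t;p,0)=p$ and $F(t;1,q)=q$, the hypothesis forces $p=0$ and $q=1$. ∎

Finite scales can be listed explicitly.

**Corollary 2** *The utility scales on a chain of $k+2$ levels correspond bijectively to the words of length $k$ over $\{\mathsf O,\mathsf P,\mathsf N\}$ that do not contain $\mathsf{PO}$ as consecutive letters. Their numbers for $k=0,1,2,\dots$ are the alternate Fibonacci numbers $1,3,8,21,\dots$.*

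**Proof:** A finite scale has no linear segment. Read the inner levels upward. Write $\mathsf O$ for an inner point of an optimistic segment, $\mathsf P$ for an inner point of a pessimistic one, and $\mathsf N$ otherwise. The segments are the maximal runs of $\mathsf O$ or of $\mathsf P$ together with their two neighbors, and each is determined by its type and size. The overlap rule excludes exactly $\mathsf{PO}$. The counts satisfy $c_k=3c_{k-1}-c_{k-2}$. ∎

Two further axioms single out binary utility. Both hold in [11], with complete ignorance as the bet $\iota$. The second adapts an axiom of Anscombe and Aumann [2].

$C6$ (Symmetric stakes) $C2$ holds without the condition $\rho\succeq\rho'$.

$C7$ (Reversal of order) Some bet $\iota$ satisfies $\iota[\overline x,\underline x]\sim\iota[\underline x,\overline x]$ and $\pi[s\mapsto\iota[f(s),g(s)]]\sim\iota[\pi[f],\pi[g]]$ for all $\pi,f,g$.

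**Theorem 3** *Assume $C1$ through $C7$, and suppose there is no linear segment, as is the case when $U$ is finite. Then $U$ is order-isomorphic to a binary scale $U_V$, where $V$ is an initial interval of $U$ on which $\otimes$ is a t-norm. Every lottery $\pi$ has a possibility distribution $\theta_\pi$ with values in $V$ such that*

$$I_\pi(v)=\max_s\ \theta_\pi(s)\otimes v(s),\qquad \theta_{\pi[f]}(s')=\max_s\ \theta_\pi(s)\otimes\theta_{f(s)}(s').$$

*The first formula is read componentwise. If every level is $\otimes$-idempotent, it is (1).*

**Proof:** By $C6$, there is a map $N$ with $I_\sigma(0,1)=N(I_\sigma(1,0))$ for every bet. Exchanging win and lose shows that $N$ is an involution. The argument for (5) gives $I_\pi(N\circ v)=N(I_\pi(v))$.

If $s\le r$, write $s=I_\sigma(r,0)$. Then $Ns=I_\sigma(Nr,1)\ge Nr$, so $N$ reverses order. Also $N(t\otimes a)=I_{\sigma_t}(Na,1)=Nt\oplus Na$.

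The level $z=I_\iota(1,0)$ is fixed by $N$. It is therefore idempotent for both operations or for neither. The second case would require a linear segment. Put $V=[0,z]$, with $z$ playing the role of full possibility. By Lemma 2, $\otimes$ is a t-norm on $V$. The map $t\mapsto\langle\min(t,z),\min(Nt,z)\rangle$ is an order isomorphism onto $U_V$.

For $b\le a\le z$ we have $a\ge F(z;a,b)\ge z\otimes a=a$. Applying (4) to $\iota$ and to $\iota$ with its outcomes exchanged, we see that $I_\iota=\max$ on $V^2$. By $C7$, each $I_\pi$ preserves pointwise maxima on $V^S$. Put $\theta_\pi(s)=I_\pi(1_{\{s\}})\otimes z$. For $v\in V^S$, (5) gives

$$I_\pi(v)=\max_sI_\pi\big(1_{\{s\}}\otimes v(s)\big)=\max_s\theta_\pi(s)\otimes v(s).$$

Taking $v\equiv z$ shows that $\theta_\pi$ is normalized. The map $I_\pi$ commutes with $N$ and with $t\mapsto t\otimes z=\min(t,z)$. So the formula holds in both components for every $v\in U^S$. The rule for $\theta_{\pi[f]}$ follows from (3) at $v=1_{\{s'\}}\otimes z$. ∎

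**Example:** Without $C6$ and $C7$ there are many further theories. Rescale $U$ to the real interval $[0,3]$. Let $[0,1]$ and $[2,3]$ be linear, and let $[1,2]$ be optimistic. On each, use the distance from its lower end as coordinate. By (8),

$$\begin{aligned}
F(0.5;\,0.8,\,0.4)&=0.5\cdot0.8+0.5\cdot0.4=0.6,\\
F(1.5;\,1.8,\,0.4)&=1+\max(0,\ 0.5\cdot0.8)=1.4,\\
F(2.5;\,2.8,\,2.4)&=2+0.5\cdot0.8+0.5\cdot0.4=2.6.
\end{aligned}$$

The bet of level $1.5$ counts as a sure win between poor prizes, since $F(1.5;0.8,0.4)=0.8$. It counts as a sure loss between good prizes, since $F(1.5;2.8,2.4)=2.4$. By Theorem 2, this behavior extends to a calculus satisfying $C1$ through $C5$. It has two linear segments, so it is not one of the hybrids of [7]. ∎

## 7 Conclusion

We have classified the utility theories that satisfy order, stake independence, monotone substitution, solvability and continuity over a calculus closed under compounding. Each is an ordinal theory of Sugeno integrals into which optimistic, pessimistic and linear segments have been inserted, subject to one rule about overlaps. On finite scales, two symmetry axioms then force t-norm based possibility theory and binary utility. This gives a precise sense in which the suggestion of Giang and Shenoy is correct.

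Stake independence is essential. The calculus of all continuous nondecreasing maps $[0,1]^S\to[0,1]$ that fix constants satisfies $C1$, $C3$ and $C4$ on a real interval, and it places no further restriction on how a lottery is evaluated. Our results do not cover incomplete preferences, or scales that violate $C4$ or $C5$.
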